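# When more votes are not enough: a sharp worst-case limit on identifying the price of protecting disputed cases

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule that confirms the critical view of safety from surgical video can be required to err rarely on disputed videos, which miss a panel majority by one vote. The best sensitivity compatible with this requirement is a ceiling for all recognizers. Xiang et al. (2026) found that three votes per video do not determine the ceiling, and suggested that larger panels would. We determine how far this remedy goes in the worst case. Take an unlimited expert pool, a fixed prevalence, a fixed error level $\alpha<1/2$ and a reference panel of odd size $m\to\infty$. The largest gap between the ceilings of two populations with the same vote distribution is $(\pi B+o(1))/\log m$, where $B=0.2801\ldots$ is Bernstein's constant. No finite number of additional votes changes this asymptotic. The extreme populations contain very few disputed videos, so we also find the sharp dependence on a minimum disputed share $p=o(m^{-1/2})$, for polynomially many votes. With $m$ votes and $p$ of order $1/m$, the largest gap is $(B+o(1))\sqrt{\log m/m}$. In an explicit finite example at $\alpha=0.1$, panels of 19 out of 20 experts cannot distinguish a ceiling of 0.68 from a ceiling of 1.

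**Keywords:** rater disagreement; reference standard; partial identification; binomial mixtures; Bernstein's constant

## 1. Introduction

Before clipping in laparoscopic cholecystectomy, the surgeon should establish the critical view of safety (CVS). An automated check of CVS is judged against a panel of experts, and panels often split. Xiang et al. (2026) showed that a check calibrated to an average error rate places a disproportionate share of its false confirmations on the *disputed* videos, which fall one vote short of a majority. They therefore impose a separate limit on those videos.

The limit costs sensitivity. Better recognition can recover part of the loss. The remainder comes from sampling the panel, and even a recognizer that knew the opinion of every expert would pay it. The sensitivity of that recognizer is the *ceiling*. It tells a developer how much there is to gain from a better model.

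The ceiling is hard to measure. The training vote counts of Xiang et al. are compatible with ceilings from 0.51 to 0.95, and the authors propose larger panels as the remedy. A larger panel, however, has two effects. It reveals more about expert opinion. It also sharpens the distinction between disputed and sufficient videos, so the ceiling depends on finer features of that opinion. This paper measures the net effect. Our contributions are:

1. **A sharp limit** (Section 4.1). For an unlimited pool, fixed prevalence and fixed $\alpha<1/2$, we find the worst-case ambiguity of the ceiling as the panel grows, including its leading constant (Theorem 1). The formula covers any minimum disputed share $p=o(m^{-1/2})$ and polynomially many additional votes.
2. **A floor that additional votes cannot remove** (Section 4.1). In the same setting with no minimum disputed share, the ambiguity is asymptotic to $\pi B/\log m\approx0.88/\log m$, however many votes are collected (Corollary 1).
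3. **Examples and extensions** (Sections 4.2–4.3). We give explicit examples for a three-rater reference and for a pool of twenty experts. The lower bounds persist in sufficiently large finite pools, and for estimators that see the videos.

## 2. Related work

**The ceiling under panel sampling.** The panel model, the ceiling and its linear-programming dual come from Xiang et al. (2026). They compute identification bounds numerically for three votes, with a pool of twenty and with an unlimited pool. They do not study the dependence on panel size. Ishida et al. (2023) estimate a related quantity, the Bayes error, from soft labels.

**Binomial mixtures and moment matching.** The distribution of $k$ votes determines $k$ moments of the latent share. It therefore determines the latent law to Wasserstein distance $O(1/k)$ (Tian et al., 2017; Vinayak et al., 2019). Liu (2026), Zhang and Amini (2026) and the preprint arXiv:2612.48663 give identification limits or minimax rates for majority-vote accuracy and other threshold functionals. Lower bounds from moment-matched laws go back at least to Lepski et al. (1999), and Cai and Low (2011) obtained Bernstein's constant in this way for a Gaussian problem.

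The ceiling differs from these functionals because its error budget is relative to the disputed share. A Wasserstein bound gives an upper bound of the right order when that share is not too small, and becomes vacuous when it is exponentially small. To our knowledge, the matching lower bound, the constant and the logarithmic term below are new.

**Approximation theory.** The constant $B$ is due to Bernstein (1914) and was computed by Varga and Carpenter (1985). Lubinsky (2007) describes its formulation through entire functions. A rate of $1/\log n$ is known for polynomial approximation with weight $e^{-|x|}$ (Freud et al., 1978; Bizeul and Klartag, 2025), and our floor has a similar origin. We borrow the use of Blaschke products from Müntz approximation (Newman, 1974), and the use of outer functions from the theory of spectral gaps (Koosis, 1988).

## 3. Problem formulation

**Panels and populations.** The reference panel has odd size $m=2h+1\ge3$. A video is *sufficient* if more than $h$ members pass it, and *disputed* if exactly $h$ do. We allow $k\ge m$ votes per video, of which the first $m$ define the reference. This covers both enlarging the reference panel and adding readers to study it.

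**Assumption 1 (unlimited pool).** Each video determines the share $\theta\in[0,1]$ of experts who would pass it. Given the video, the votes are independent Bernoulli$(\theta)$ variables.

This is the model of Xiang et al. with pool size $J\to\infty$. A *population* is a law $\mu$ of $\theta$. Put
$$A(\theta)=\mathbb P(\mathrm{Bin}(m,\theta)>h),\qquad D(\theta)=\mathbb P(\mathrm{Bin}(m,\theta)=h).$$
The prevalence of sufficient videos is $s_\mu=\int A\,d\mu$, and the disputed share is $p_\mu=\int D\,d\mu$.

**The ceiling.** A video-based rule has the same error rates as the randomized rule obtained by averaging it given $\theta$. The ceiling at disputed false-confirmation level $\alpha$ is therefore
$$\beta_\mu=\max\Big\{\frac1{s_\mu}\int\phi A\,d\mu:\ 0\le\phi\le1,\ \int\phi D\,d\mu\le\alpha p_\mu\Big\}.$$

**Ambiguity.** Two populations are *$k$-equivalent* if they give the same distribution of $k$ votes. This holds exactly when they integrate all polynomials of degree at most $k$ equally. They then have the same prevalence and disputed share. For fixed $\alpha$ and $s$, define
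$$W(m,k,p)=\sup\big\{\beta_\mu-\beta_{\mu'}:\ \mu,\mu'\text{ are $k$-equivalent},\ s_\mu=s,\ p_\mu\ge p\big\}.$$
This is the greatest width of the identification bounds when the vote distribution is known exactly.

## 4. Theory

### 4.1 How far larger panels go

Bernstein's constant is
$$B=\inf_f\ \sup_{u\in\mathbb R}\big||u|-f(u)\big|=0.28016\ldots,$$
where $f$ ranges over entire functions of exponential type at most 1. Define
$$L=\log\frac1{p\sqrt m},\qquad \omega=\frac{k}{m\sqrt{e^{2L/(m+1)}-1}},\qquad \Omega=\omega+\frac{\log m}{\pi},$$
with $L=\infty$ and $\omega=0$ when $p=0$.

**Theorem 1 (the resolution of a panel).** *Under Assumption 1, fix $\alpha\in(0,1/2)$ and $s\in(0,1)$. Let $m\to\infty$ through odd integers, with $k=k_m\ge m$ and $p=p_m\ge0$ such that $p\sqrt m\to0$. Then:*

*(i) $W(m,k,p)\ge(B-o(1))/\Omega$;*

*(ii) if $p=0$ or $k\le m^{O(1)}$, then $W(m,k,p)\le(B+o(1))/\Omega$.*

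The proof (Appendix A) works on the scale of the log-likelihood ratio between disputed and sufficient videos. On that scale the ceiling is the integral of a function with one corner, at the optimal threshold. Near the corner, the votes determine the population up to frequency $\Omega$. Bernstein's constant measures how much of a corner lies beyond a given frequency.

The two terms of $\Omega$ have different sources. The term $\omega$ is the local frequency of a polynomial of degree $k$. The logarithm comes from the error budget. Videos below the threshold are disputed much more often than videos at it, so the budget forces their mass to decay exponentially. This decay makes the Fourier transform analytic in a strip, and extends the known frequencies by $(\log m)/\pi$.

**Corollary 1 (a floor for any number of votes).** *In the setting of Theorem 1, for every sequence $k\ge m$,*
$$W(m,k,0)=\frac{\pi B+o(1)}{\log m}.$$

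A guarantee of width $\varepsilon$ for all populations of prevalence $s$ thus calls for panels of size $\exp\{(\pi B+o(1))/\varepsilon\}$ in this asymptotic regime. The populations responsible have very few disputed videos. For $k=m$, the floor is reached when $L$ is much larger than $m/\log^2m$. By comparison, the uniform population has disputed share $1/(m+1)$. Requiring a share of that order gives a polynomial rate.

**Corollary 2 (a disputed share of order $1/m$).** *In the setting of Theorem 1, if $p\asymp1/m$ and $m\le k\le m^{O(1)}$, then*
$$W(m,k,p)=(B+o(1))\frac{\sqrt{m\log m}}{k}.$$

For $k=m$, the latent law is determined to Wasserstein distance $O(1/m)$, but the ceiling only to order $\sqrt{\log m/m}$.

### 4.2 Two examples with small panels

The failure of additional votes is already visible with three raters.

**Proposition 1 (three-rater reference).** *Under Assumption 1, let $m=3$, $\alpha\in(0,1/2)$ and $s\in(0,1)$. For every $k\ge3$ there are $k$-equivalent populations of prevalence $s$ whose ceilings are arbitrarily close to $\sqrt{\alpha(1-\alpha)}$ and $1-\sqrt{\alpha(1-\alpha)}$.*

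At $\alpha=0.1$ these values are 0.3 and 0.7. The construction needs a small disputed share. For fixed $m$ and fixed $p>0$, we have $W=O(1/k)$ by (A.3) and (A.7).

The second example uses the finite pool of Xiang et al. There, $Q$ of $J$ experts would pass the video, the panel is drawn without replacement, and the ideal recognizer knows $Q$.

**Proposition 2 (one absent expert).** *Let $J=m+1$ and $\alpha\in(0,1)$. There are two laws of $Q$ under which the panel's votes are independent fair coins, and whose ceilings are*
$$1\qquad\text{and}\qquad1-(1-\alpha)\,2^{1-J}\binom J{J/2}.$$

For $J=20$ and $\alpha=0.1$, the second ceiling is 0.683. The disputed share in this example is 0.18, close to that of the CVS training data.

### 4.3 Finite pools and access to the videos

**Proposition 3 (the gaps persist).** *Let $\mu,\mu'$ be $k$-equivalent, with positive prevalence and disputed share. Put $\Delta=\beta_\mu-\beta_{\mu'}$, and let $\varepsilon>0$.*

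*(i) For every sufficiently large finite pool, there are two laws of $Q$ with the same distribution of $k$ votes whose ceilings differ by at least $\Delta-\varepsilon$.*

*(ii) Represent videos by uniform points of $[0,1]$. For every $n$ and every estimator based on $n$ independent videos with their $k$ votes, there is a share function $\theta(\cdot)$ under which the estimator misses the ceiling by at least $\Delta/2-\varepsilon$ with probability at least $1/2-\varepsilon$.*

Part (ii) uses a standard device from distribution-free inference; see Barber (2020).

## 5. Discussion

**Implications for datasets.** The suggestion of Xiang et al. holds in the limit, since the ambiguity tends to zero at fixed prevalence. Convergence can be slow, and it depends on how the votes are used. In the range of Corollary 2, a smaller reference panel gives a better identified ceiling from the same number of votes. The two designs define different references, so their ceilings are different quantities.

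**Limitations.** Theorem 1 is asymptotic and concerns the worst population. A particular vote distribution may give much narrower bounds. The upper bound is proved only for an unlimited pool, and a finite pool read in full leaves no ambiguity. We use the vote-count reference rather than per-criterion majorities. Assumptions linking the video to $\theta$ could avoid Proposition 3(ii). None of our results affects the validity of certified confirmation, which does not require the ceiling.

## 6. Conclusion

For an unlimited expert pool, fixed prevalence and $\alpha<1/2$, growing panels identify the protected-sensitivity ceiling at the worst-case rate $\pi B/\log m$. Additional votes alone do not improve this rate. A minimum disputed share can improve it, and Theorem 1 gives the exact first-order gain for shares $o(m^{-1/2})$ and polynomially many votes.

## Appendix A. Proofs

Implied constants may depend on $\alpha$, $s$, the exponent in $k\le m^{O(1)}$, and auxiliary parameters fixed before $m\to\infty$. We write $\hat\rho(w)=\int e^{iwv}\,d\rho(v)$.

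### A.1 Preliminaries

**Duality.** For $s_\mu,p_\mu>0$, the Neyman–Pearson lemma gives
$$s_\mu\beta_\mu=\min_{\lambda\ge0}\Big\{\lambda\alpha p_\mu+\int(A-\lambda D)_+\,d\mu\Big\}.\tag{A.1}$$
Comparison with $\lambda=0$ shows that a minimizer satisfies $\lambda p_\mu\le1/\alpha$. In particular, the ceiling is weakly continuous in the joint law of $(A,D)$ wherever $s_\mu,p_\mu>0$.

**An angular coordinate.** Write $\theta=(1+\sin x)/2$ and $I=[-\pi/2,\pi/2]$. Put $c_m=2^{-m}\binom mh$, which lies in $[1/(2\sqrt m),1/\sqrt m]$. As functions of $x$,
$$\begin{gathered}D=c_m\cos^{m-1}x\,(1-\sin x)=\frac{c_m\cos^{m+1}x}{1+\sin x},\qquad A'=(h+1)c_m\cos^mx,\\ -(\log D)'=\frac{m\sin x+1}{\cos x},\qquad-(\log D)''=\frac{m+\sin x}{\cos^2x}.\end{gathered}\tag{A.2}$$
Hence $\log D$ is concave on $I$, and $A'=O(\sqrt m)$, $A''=O(m)$, $D'=O(1)$. Hoeffding's inequality gives $A(-x)=1-A(x)\le e^{-m\sin^2x/2}$ for $0\le x\le\pi/2$.

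The ratio $A/D$ is a positive combination of positive powers of $\theta/(1-\theta)$, so it increases from 0 to $\infty$ on $I$. We also use that $\log\cos^2x+x^2$ decreases in $|x|$ on $I$.

**Jackson's theorem.** A $2\pi$-periodic function $G$ is within $O(\operatorname{Lip}(G)/k)$, and within $O(\operatorname{Lip}(G')/k^2)$, of a trigonometric polynomial of degree $k$. Extend a function on $I$ by the reflection $x\mapsto\pi-x$ and by periodicity. Its symmetrized approximant is a polynomial of degree at most $k$ in $\theta$. So, if $\nu$ is a difference of $k$-equivalent populations,
$$\int G\,d\nu=O\Big(\frac{\operatorname{Lip}(G)}k\Big),\qquad\int G\,d\nu=O\Big(\frac{\operatorname{Lip}(G')}{k^2}\Big)\ \text{ if }G'(\pm\tfrac\pi2)=0.\tag{A.3}$$

**Two bounds on a strip.** Let $F$ be bounded and continuous on $0\le\operatorname{Re}\zeta\le1$, and analytic inside. The inequality of Hirschman (1953) states that
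$$\log|F(\tfrac12+iw)|\le\int_{\mathbb R}\frac{\log|F(it)|+\log|F(1+it)|}{2\cosh\pi(t-w)}\,dt.\tag{A.4}$$
If $F(j/n)=0$ for $1\le j<n$, where $n\ge2$, then also
$$|F(\tfrac12+iw)|\le\sup|F|\cdot\exp\{-n/(2\cosh\pi w)\}.\tag{A.5}$$
To see this, divide $F$ by
$$\prod_{j=1}^{n-1}\frac{\sin\frac\pi2(\zeta-j/n)}{\sin\frac\pi2(\zeta+j/n)}.$$
The product has modulus 1 on the boundary and at infinity, so the Phragmén–Lindelöf principle bounds the quotient by $\sup|F|$. At $\frac12+iw$, its $j$th factor has modulus $\sqrt{(1-t_j)/(1+t_j)}\le e^{-t_j}$, where $t_j=\sin(\pi j/n)/\cosh\pi w$. Finally, $\sum_j\sin(\pi j/n)=\cot(\pi/2n)\ge n/2$.

**Notation at a threshold.** Given $x_*\in(-\pi/2,\pi/2)$, let a star denote evaluation at $x_*$. Put $\lambda=A_*/D_*$ and $y=\lambda D$. On $I$, the function $\min(A,y)$ equals $A$ to the left of $x_*$ and $y$ to the right.

When $\sqrt m\,x_*\to+\infty$, put also
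$$c=\cos x_*,\quad a=\frac{m\sin x_*+1}c,\quad v=a(x_*-x),\quad\omega_0=\frac ka,\quad b=A_*+\frac{A'(x_*)}a.$$
Then $a\sim m\tan x_*$, $m/c^2=o(a^2)$, $A_*\to1$ and $b\to1$. On $|v|\le1$ we have $|x-x_*|=o(c)$, so (A.2) gives, uniformly,
$$A=1+o(1),\qquad y=1+o(1)+O(|v|),\qquad A-y=-bv+O(v^2).\tag{A.6}$$

Changing $L$ by a constant multiplies $e^{2L/(m+1)}-1$ by $1+O(1/L+1/m)$. Since $\tan^2x_*=c^{-2}-1$, it follows that $\omega_0\sim\omega$ if $c^{m+1}$ is a fixed multiple of $e^{-L}$. If $c^{m+1}$ is at least such a multiple, then $\omega_0\ge(1-o(1))\omega$.

### A.2 Two lemmas on Bernstein's constant

**Lemma 1.** *For every $\eta>0$ there is a real, even Schwartz function $g$ such that $\|g\|_1=1$, $\hat g$ has compact support disjoint from $[-1,1]$, and $\int|u|g(u)\,du\ge B-\eta$.*

*Proof.* Suppose $\int|u|g\le B'\|g\|_1$ for all real Schwartz functions with such spectrum. By the Hahn–Banach theorem there is $r$ with $\|r\|_\infty\le B'$ such that $|u|-r(u)$ annihilates all of them. This tempered distribution has spectrum in $[-1,1]$. By the Paley–Wiener–Schwartz theorem it is an entire function of type at most 1, so $B'\ge B$. Taking the even part of $g$ preserves the integral and does not increase the norm. ∎

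**Lemma 2.** *Let $T_m\to\infty$. Let $\rho_m$ be signed measures on $\mathbb R$ with uniformly bounded total variation and $\sup_{|w|\le T_m}|\hat\rho_m(w)|=o(T_m^{-2})$. Then, for every $\eta>0$,*
$$\Big|\int e^{-|v|/2}\,d\rho_m\Big|\le\frac{B\,|\rho_m|([-\eta,\eta])+o(1)}{2T_m}.$$

*Proof.* Fix $\varepsilon>0$, and choose $f$ of type at most 1 within $B+\varepsilon$ of $|u|$. Choose an even Schwartz function $K$ with $K(0)=1$, $|K|\le1$, $|K|\le\varepsilon$ off $[-\eta,\eta]$, and spectrum in some interval $[-R,R]$. With $T=T_m-R$, write
$$e^{-|v|/2}=\Big[e^{-|v|/2}+\frac{|v|K(v)}2\Big]-\frac{K(v)f(Tv)}{2T}-\frac{K(v)}2\Big[|v|-\frac{f(Tv)}T\Big].$$

The first term is $C^2$ and has three integrable derivatives. Its Fourier transform is $O((1+|w|)^{-3})$, so its integral against $\rho_m$ is $O(T_m^{-2})$.

The second term has bounded $L^1$ norm. By the Paley–Wiener theorem its spectrum lies in $[-T_m,T_m]$, so its integral is $o(T_m^{-1})$.

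The third term contributes at most $(B+\varepsilon)\{|\rho_m|([-\eta,\eta])+\varepsilon\|\rho_m\|\}/(2T)$. Let $m\to\infty$ and then $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 1(i)

Since $W$ is non-increasing in $p$, we may replace $p=0$ by a positive value so small that $\omega\le1$ and $L\to\infty$. Define $x_*\in(0,\pi/2)$ by $c^{m+1}=(8/s)e^{-L}$. Then
$$\sqrt m\,x_*\to\infty,\qquad\omega_0\sim\omega,\qquad D_*\ge2p/s.$$
In this proof $x$ and $v$ range over all of $\mathbb R$, and $\theta$, $A$ and $y$ are periodic functions of them.

*Step 1: the weight to be cancelled.* Put $\ell(v)=\mathbf 1\{|v|>1\}\log_+y$, a bounded function. If $|v|\le ac$, then $x\in I$, and concavity gives $\log y\le v$. If $|v|>ac$, we claim that
$$\ell(v)=O\big(ac\log(1+|v|/(ac))\big).$$

For $x_*\le\pi/4$, this follows from $y\le4c^{-m-1}$, whose logarithm is $O(1+mx_*^2)=O(ac)$.

For $x_*>\pi/4$, put $d=|x-x_*|$. Both $|\cos x|$ and $\sqrt{1-\theta}$ are at most $1+d/c$ times their values at $x_*$. For the second, note that $\sqrt{1-\theta}$ is $\frac12$-Lipschitz in $x$ and $\sqrt{1-\theta_*}\ge c/2$. Hence $y\le(1+d/c)^{m+1}$, and the claim follows from $m=O(ac)$.

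Consequently $\ell(v)=O(|v|)$. Since $ac\le m+1$,
$$\Gamma:=\frac1\pi\int\frac{\ell(t)}{t^2}\,dt\le\frac{\log m}\pi+O(1).$$

*Step 2: an outer function.* For $\operatorname{Im}\zeta>0$, define
$$U(\zeta)=\exp\Big\{\frac i\pi\int\ell(t)\Big(\frac1{t-\zeta}-\frac1t\Big)dt\Big\}.$$
Here $-\log|U|$ is the Poisson integral of $\ell$. So $|U|\le1$, and the boundary values of $U$ have modulus $e^{-\ell}$ almost everywhere. In particular $(1+y)|U|\le1+e$ on the real line. For real $|v|\le\frac12$, the identity
$$\frac1{t-v}-\frac1t=\frac v{t^2}+\frac{v^2}{t^2(t-v)}$$
gives $e^{-i\Gamma v}U(v)=1+O(v^2)$.

*Step 3: a perturbation invisible to the votes.* Take $g$ from Lemma 1. Write $g=2\operatorname{Re}g_1$, where $g_1(u)=\int\gamma(w)e^{iwu}dw$ and $\gamma\in C_c^\infty((1,\infty))$. Put $T=\omega_0+\max\{\Gamma,(\log m)/\pi\}$, so that $T\sim\Omega$. Define
$$\psi(v)=2\operatorname{Re}\big[Tg_1(Tv)\,e^{-i\Gamma v}\,U(v)\big].$$

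A polynomial of degree at most $k$ in $\theta$ has frequencies in $[-\omega_0,\omega_0]$ as a function of $v$. Its product with $g_1(Tv)e^{-i\Gamma v}$ has a smooth, compactly supported spectrum in $(0,\infty)$. That product is therefore $O(|\zeta|^{-2})$ in the upper half-plane. Since $U$ is bounded and analytic there, Cauchy's theorem shows that $\psi$ annihilates the polynomial.

Step 2 and the rapid decay of $g_1$ give
$$\int_{|v|>1/2}(1+y)|\psi|\,dv+\int_{|v|\le1/2}|\psi(v)-Tg(Tv)|\,dv=O(T^{-2}).$$
Since $\psi$ annihilates $A-y$, (A.6) yields
$$\int(A-y)_+\psi\,dv=\frac12\int|A-y|\,\psi\,dv\ge\frac{B-\eta-o(1)}{2T}.$$

Let $\xi^\pm$ be the images on $[0,1]$ of the positive and negative parts of $\psi\,dv$. The function $g$ is even, with integral 0 and norm 1. Hence $1$, $A$ and $y$ each have integral $\frac12+o(1)$ against $\xi^\pm$, and $\int_{\theta>\theta_*}y\,d\xi^+=\frac14+o(1)$.

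*Step 4: the two populations.* Let $y_0=\lambda c_m$ be the value of $y$ at $\theta=\frac12$. It tends to infinity. Define $t$ by
$$\int_{\theta>\theta_*}y\,d\xi^+=\alpha\Big(\int y\,d\xi^++t\,y_0\Big).$$
Because $\alpha<\frac12$, we have $t>0$ for large $m$, and $t\to0$. Set
$$\mu=\kappa(\xi^++t\delta_{1/2})+\kappa_0\delta_0,\qquad\mu'=\kappa(\xi^-+t\delta_{1/2})+\kappa_0\delta_0.$$
Here $\kappa=2s+o(1)$ is chosen to make the prevalence $s$, and $\kappa_0=1-s+o(1)>0$ to make the total mass 1. These populations are $k$-equivalent. Their disputed share is $\lambda^{-1}\int y\,d\mu\ge(s-o(1))D_*\ge p$.

Under $\mu$, the rule $\mathbf 1\{\theta>\theta_*\}$ has disputed false-confirmation rate exactly $\alpha$. Thus $s\beta_\mu\ge\lambda\alpha p_\mu+\int(A-y)_+d\mu$. Applying (A.1) to $\mu'$ gives
$$\beta_\mu-\beta_{\mu'}\ge\frac\kappa s\int(A-y)_+\psi\,dv\ge\frac{B-\eta-o(1)}\Omega.$$
Since $\eta$ is arbitrary, (i) follows. ∎

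### A.4 Proof of Theorem 1(ii)

Since $W(m,k,0)\le W(m,m,0)$, we may assume $k\le m^{O(1)}$. Take an admissible pair with $\beta_\mu>\beta_{\mu'}$, and regard $\nu=\mu-\mu'$ as a measure on $I$. The disputed share is positive, since otherwise both ceilings equal 1.

Let $\lambda$ minimize (A.1) for $\mu'$. Then $\lambda>0$, because $\beta_{\mu'}<1$. So $\lambda$ defines a threshold $x_*$, and
$$s(\beta_\mu-\beta_{\mu'})\le\Big|\int\min(A,y)\,d\nu\Big|,\qquad\int y\,d\mu=\int y\,d\mu'=\lambda p_\mu\le\frac1\alpha.\tag{A.7}$$
We must bound the first integral by $(Bs+o(1))/\Omega$. By passing to subsequences, it suffices to treat the three cases below. Fix $\eta\in(0,1)$.

In Cases 2 and 3 we have $D_*=A_*/\lambda\ge\alpha p/2$. Hence $c^{m+1}\ge(\alpha/2)e^{-L}$, and $\omega_0\ge(1-o(1))\omega$.

**Case 1: $\sqrt m\,x_*$ is bounded above.** Monotonicity of $A/D$ gives $\lambda=O(\sqrt m)$. So $\min(A,y)$ has Lipschitz constant $O(\sqrt m)$, and (A.3) bounds the integral by $O(\sqrt m/k)$. This is $o(1/\Omega)$, because $\omega=O(k/\sqrt{mL})$, $L\to\infty$ and $k\ge m$.

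**Case 2: $\sqrt m\,x_*\to\infty$ and $\omega_0\ge(\log m)^{2/3}$.** Define
$$E(x)=e^{-m(x-x_*)^2/c^2},\qquad F(\zeta)=\int_Ie^{\zeta v}E\,d\nu.$$

*$F$ is bounded on the strip.* If $e^vE>1$, then $0<x_*-x<ac^2/m\le2x_*$. Between $x$ and $x_*$ we then have $-(\log D)''\le2m/c^2$, so $y\ge A_*e^vE$. Thus $e^vE\le\max(1,2y)$ on $I$, and (A.7) gives $F=O(1)$ on the strip.

*$F$ is small on a boundary segment.* Let $|t|\le(1-\eta)\omega_0$ and $f=e^{itv}E$. Consider
$$\tilde f(x)=\sum_{j\in\mathbb Z}\{f(x+2\pi j)+f(\pi-x+2\pi j)\}.$$
On $I$ it differs from $f$ by $O(e^{-m})$, since $\pi/2-x_*\ge c$. Its Fourier coefficient of order $j$ is
$$O\big(cm^{-1/2}\exp\{-c^2(|j|-|t|a)^2/(4m)\}\big).$$
The coefficients with $|j|>k$ therefore sum to $O(e^{-\eta^2c^2k^2/(4m)})$ in absolute value. The remaining terms form a polynomial of degree at most $k$ in $\theta$, which $\nu$ annihilates.

We have $ck\ge m/2$. This is clear if $c\ge\frac12$, and otherwise $ck=\omega_0ac\ge m\sin x_*\ge m/2$. Hence $F(it)=O(e^{-\eta^2m/16})$.

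*Smallness propagates.* Put $T=(1-\eta)(\omega_0+\pi^{-1}\log m)$. For $|w|\le T$, the kernel in (A.4) is at least $\frac12e^{-\pi}m^{\eta-1}$ on some unit subinterval of the segment. Thus, for a constant $c_\eta>0$,
$$F(\tfrac12+iw)=O(e^{-c_\eta m^\eta}).$$
This is $o(T^{-2})$, because $T\le m^{O(1)}$.

Apply Lemma 2 to the image of $e^{v/2}E\,\nu$ under $v$. By (A.6), this measure has variation at most $e^{\eta/2}(2s+o(1))$ on $[-\eta,\eta]$. With $M=\min(1,e^v)E$, we obtain
$$\Big|\int M\,d\nu\Big|\le\frac{e^{\eta/2}Bs+o(1)}{(1-\eta)\,\Omega}.\tag{A.8}$$

*The remainder is smooth.* At $x_*$, the derivatives of $\min(A,y)$ and $M$ jump by $-ab$ and $-a$, respectively. So $G=\min(A,y)-bM$ is $C^1$. Away from $x_*$, both $A''$ and $M''$ are $O(a^2)$. For $x>x_*$, (A.2) gives
$$|y''|=O\Big(\frac{m^2x^2+m}{c^2}\,e^{-(h-1)(x^2-x_*^2)}\Big)=O\Big(\frac{m^2x_*^2+m}{c^2}\Big)=O(a^2).$$
Since $1/c\le a\le k$, we have $|G'(\pm\pi/2)|\le m^{O(1)}e^{-m}$. Subtracting a quadratic of that size makes both derivatives vanish.

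Now (A.3) gives $\int G\,d\nu=O(\omega_0^{-2})$. This is $o(1/\Omega)$ by the assumption on $\omega_0$. As $b\to1$, the bound (A.8) also holds for $\min(A,y)$.

**Case 3: $\sqrt m\,x_*\to\infty$ and $\omega_0<(\log m)^{2/3}$.** Here $\Omega\sim(\log m)/\pi$. Also $a>m(\log m)^{-2/3}$, so $x_*\ge1/\log m$ for large $m$. Put $r=\lfloor\sqrt m\rfloor$, $n=h-r$, and
$$\chi(\theta)=\mathbb P(\mathrm{Bin}(2r+1,\theta)>r),\qquad X=\frac{\theta(1-\theta)}{\theta_*(1-\theta_*)}=\frac{\cos^2x}{c^2}.$$
Then $y=A_*X^h(1-\theta)/(1-\theta_*)$. If $X>1$, then $\theta<\theta_*$, so $X^n\le\max(1,2y)$ everywhere. Hence
$$F(\zeta)=\int_{0<\theta<1}\chi X^{n\zeta}\,d\nu$$
is $O(1)$ on the strip. It vanishes at $j/n$ for $1\le j<n$, because $\chi X^j$ has degree at most $m$ and vanishes at $\theta\in\{0,1\}$. By (A.5),
$$F(\tfrac12+iw)=O(e^{-m^\eta/5})\qquad\text{for }|w|\le(1-\eta)\pi^{-1}\log m.$$

We next compare $\chi\min(1,X^n)$ with $\min(A,y)$. Call a quantity negligible if it is smaller than every power of $1/m$. By Hoeffding's inequality, $A$ and $\chi$ are negligible for $x\le-x_*/2$, and so are $1-A$ and $1-\chi$ for $x\ge x_*/2$.

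- On $|x|<x_*/2$ we have $y\ge\frac12e^{3hx_*^2/4}$. By (A.7), this region has negligible mass under $\mu+\mu'$.
- On $x\le-x_*/2$ both functions are negligible. On $[x_*/2,x_*]$ both differ negligibly from 1.
- On $x_*<x\le x_*+m^{-1/2}$ we have $y=A_*X^{h+1}\theta_*/\theta$ and $0\le X^n-X^{h+1}\le(r+1)/n$. The functions differ by $O(m^{-1/2})$.
- On $x>x_*+m^{-1/2}$ both are at most $X^n\le e^{-n(x^2-x_*^2)}$, which is negligible.

Their integrals against $\nu$ therefore differ by $O(m^{-1/2})$.

Apply Lemma 2 to the image of $\chi X^{n/2}\nu$ under $n\log X$. The set $|n\log X|\le\eta$ avoids $|x|<x_*/2$, so $\chi\le A+o(1)$ on it. The variation on $[-\eta,\eta]$ is again at most $e^{\eta/2}(2s+o(1))$. This gives the bound (A.8) for $\chi\min(1,X^n)$, and hence for $\min(A,y)$.

Letting $\eta\to0$ completes the proof. ∎

**Corollaries 1 and 2.** For $p=0$ we have $\Omega=(\log m)/\pi$. For $p\asymp1/m$ we have $L=\frac12\log m+O(1)$, so $\Omega\sim k/\sqrt{m\log m}$. ∎

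### A.5 Proofs of the propositions

**Proof of Proposition 1.** For a finitely supported measure $\xi$ on $[0,\infty)$, let $\beta^0(\xi)$ be the ceiling computed with $A=1$ and $D=u^2$. Put $q=\sqrt{\alpha/(1-\alpha)}$, which lies in $(\alpha,1)$.

The law $\xi=(1-q)\delta_0+q\delta_1$ has $\beta^0(\xi)=1-(1-\alpha)q$. For small $t>0$, let $\xi'$ be the law with mean $q$ on the two points $q-t$ and $q+q(1-q)/t$. Its first two moments equal those of $\xi$. As $t\to0$, its lower atom has mass tending to 1 and carries a fraction tending to $q$ of the second moment. So $\beta^0(\xi')\to\alpha/q$. These are the two stated values. Fix a small $t$.

To match the higher moments, take signed measures $\sigma_j$ on $\{1,\dots,k+1\}$ with $\int u^i\,d\sigma_j=\mathbf 1\{i=j\}$ for $0\le i\le k$. They exist because Vandermonde matrices are invertible. Dilating the support of $\sigma_j$ by $R$ and dividing its weights by $R^j$ preserves these moments, and makes $\int(1+u^2)\,d|\sigma_j|=O(R^{2-j})$.

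A combination $\sigma$ of the dilated measures with $3\le j\le k$ therefore has the same moments as $\xi-\xi'$ through order $k$, with $\int(1+u^2)\,d|\sigma|=O(1/R)$. The measures $\xi+\sigma^-$ and $\xi'+\sigma^+$ have equal moments through order $k$. By (A.1), their values of $\beta^0$ tend to those of $\xi$ and $\xi'$ as $R\to\infty$.

Fix a large $R$ and map $u$ to $\theta=1-\varepsilon u$. This preserves equality of moments. As $\varepsilon\to0$, we have $A\to1$ and $D/(3\varepsilon^2)\to u^2$ on the supports, so the ceilings converge to the values of $\beta^0$. Multiply both measures by a common factor to make the prevalence $s$, and put the remaining mass at $\theta=0$. This does not change the ceilings. ∎

**Proof of Proposition 2.** Let the $J=2h+2$ expert opinions be fair coins conditioned on the parity of their sum $Q$. For either parity, any $J-1$ of the opinions are independent fair coins, so the prevalence is $\frac12$.

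If $Q\equiv h\pmod2$, a video is sufficient exactly when $Q\ge h+2$. The ceiling is then 1.

For the other parity, all disputed videos have $Q=h+1$. This value has probability $2^{1-J}\binom J{J/2}$, and half of these videos are sufficient. A rule can confirm at most a fraction $\alpha$ of them. It can confirm every video with larger $Q$ at no cost, which gives the stated ceiling. ∎

**Proof of Proposition 3.** *Part (i).* Draw $\theta$ from $\mu$ or $\mu'$, and then $Q\sim\mathrm{Bin}(J,\theta)$. Given $\theta$, any $k$ votes drawn without replacement are independent Bernoulli$(\theta)$ variables. The two vote distributions therefore agree exactly. As $J\to\infty$, the conditional probabilities of being sufficient and disputed given $Q$ converge in probability to $A(\theta)$ and $D(\theta)$. The ceilings converge by (A.1).

*Part (ii).* Divide $[0,1]$ into $N$ equal cells. Assign the cells independent shares, drawn either all from $\mu$ or all from $\mu'$. As $N\to\infty$, the resulting ceiling converges in probability to $\beta_\mu$ or $\beta_{\mu'}$, respectively.

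When the $n$ videos fall in different cells, the data have the same law under both constructions. The two data laws are thus within $n^2/N$ in total variation. Under one of them, the estimate lies on the wrong side of $(\beta_\mu+\beta_{\mu'})/2$ with probability at least $\frac12-n^2/N$. For large $N$, averaging over assignments yields a share function with the stated property. ∎

## References

Barber, R.F., 2020. Is distribution-free inference possible for binary regression? Electron. J. Stat. 14, 3487–3524.

Bernstein, S., 1914. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. Acta Math. 37, 1–57.

Bizeul, P., Klartag, B., 2025. Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv preprint.

Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Stat. 39, 1012–1041.

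*Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates.* Preprint, arXiv:2612.48663.

Freud, G., Giroux, A., Rahman, Q.I., 1978. Sur l'approximation polynomiale avec poids $\exp(-|x|)$. Can. J. Math. 30, 358–372.

Hirschman, I.I., 1953. A convexity theorem for certain groups of transformations. J. Anal. Math. 2, 209–218.

Ishida, T., Yamane, I., Charoenphakdee, N., Niu, G., Sugiyama, M., 2023. Is the performance of my deep network too good to be true? A direct approach to estimating the Bayes error in binary classification. In: ICLR.

Koosis, P., 1988. The Logarithmic Integral I. Cambridge University Press.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields 113, 221–253.

Liu, Y., 2026. When can voting help, hurt, or change course? Exact structure of binary test-time aggregation. arXiv:2605.05592.

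Lubinsky, D.S., 2007. On the Bernstein constants of polynomial approximation. Constr. Approx. 25, 303–366.

Newman, D.J., 1974. A general Müntz–Jackson theorem. Am. J. Math. 96, 340–345.

Tian, K., Kong, W., Valiant, G., 2017. Learning populations of parameters. In: NeurIPS.

Varga, R.S., Carpenter, A.J., 1985. On the Bernstein conjecture in approximation theory. Constr. Approx. 1, 333–348.

Vinayak, R.K., Kong, W., Valiant, G., Kakade, S., 2019. Maximum likelihood estimation for learning populations of parameters. In: ICML.

Xiang, B., Yu, X., Xu, M., 2026. When accuracy hides risk: risk-controlled confirmation of the critical view of safety under expert disagreement. arXiv:2611.23781.

Zhang, Z., Amini, A.A., 2026. Two sample sizes in test-time LLM ensembling: buffered ERM and minimax theory. arXiv:2610.21363.
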